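\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainLemma}[theorem]{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\pb}{\textsc{Pandora's Box}}

\title{Pandora's Box with Unknown Correlations:\\ Tight Bounds for Mixtures of Product Distributions}
\author{Claude}
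\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study Pandora's Box when the values come from an \emph{unknown} mixture of $m$ product distributions and the benchmark is the optimal \emph{fully adaptive} policy. Chawla, Gergatsouli, McMahan and Tzamos~\cite{CGMT} gave a constant approximation in time $n^{\tilde O(m^2/\e^2)}$ when the mixture is known and its marginals are $\e$-separated.

Our main result needs neither assumption. From samples alone we compute an $O(\log m)$-approximate policy in time $(nb)^{O(\log m)}$, for $n$ boxes with at most $b$ possible values each and polynomially bounded costs. The policy never recovers the mixture. It plans against a semidefinite relaxation in which every box has two interchangeable copies.

We also show that the ratio and the running time are both optimal. No quasi-polynomial algorithm achieves ratio $o(\log m)$, even for a known mixture, unless NP has randomized quasi-polynomial algorithms. No statistical query algorithm of complexity $n^{o(\log m)}$ achieves even ratio $m^{0.99}$. Finally, under the randomized Exponential Time Hypothesis, the subexponential constant approximations known for distributions of support $m$ do not extend to mixtures.

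\section{Introduction}

A buyer who collects quotes pays for every option she inspects, and has to decide where to look and when to stop. The standard model for this task is Weitzman's \pb{} problem~\cite{Wei}. Each of $n$ boxes hides a random value that can be seen for a known cost, and we wish to minimize the costs paid plus the smallest value seen. For independent values an index rule is optimal.

Prices often share a hidden cause, such as the state of the market. A bad quote can then tell the buyer where to look next, and a policy that adapts its order can be far cheaper than one that does not. Moreover, she is rarely handed a model of the market. She has only records of past prices.

Earlier work treats these two difficulties separately. Chawla et al.~\cite{CGTTZ} learn from samples, but compete only with policies that use a fixed order. They also show that, for arbitrary distributions, samples do not suffice against the fully adaptive optimum. Chawla, Gergatsouli, McMahan and Tzamos~\cite{CGMT} compete with the fully adaptive optimum, but need an exact description of the distribution. Their more general model is a mixture of $m$ product distributions, for which they also need a separation condition and time exponential in $m^2$. \textbf{We show how to compete with the fully adaptive optimum using only samples from an arbitrary mixture, and we prove matching lower bounds on the ratio and the running time.}

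\begin{table}[h]
\centering
\begin{tabular}{lllll}
Distribution & Access & Ratio & Time & \\ \hline
support $m$ & known & $O(\log m)$ & polynomial & \cite{CGMT}\\
support $m$, unit costs & known & $\tilde O(1/\alpha)$ & $n^{\tilde O(m^\alpha)}$ & \cite{CGMT}\\
$\e$-separated mixture & known & $O(1)$ & $n^{\tilde O(m^2/\e^2)}$ & \cite{CGMT}\\
any mixture & samples & $\Theta(\log m)$ & $n^{\Theta(\log m)}$ & this paper
\end{tabular}
\caption{Guarantees against the fully adaptive optimum. The last row assumes polynomially bounded costs and numbers of values. Section~\ref{sec:road} gives the exact statements.}
\end{table}

\subsubsection*{Contribution 1: A logarithmic approximation from samples.}

We obtain for unknown mixtures the ratio $O(\log m)$ that \cite{CGMT} obtain for an explicit list of $m$ value vectors. The natural plan would be to estimate the components and then open boxes that tell them apart. However, the distribution does not determine its components. An estimate of the density is not enough either, since by itself it gives no efficient way to plan.

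We introduce a convex class of models, called \emph{pseudo-mixtures}, that supports both learning and planning. The key step is an inequality (Main Lemma~\ref{lem:adapt}) showing that in a pseudo-mixture no cheap adaptive policy can profit from correlation unless some single box is noticeably informative. This justifies a greedy index rule. A second step controls rare but expensive outcomes. It lets us learn to accuracy only $1/m$, which keeps $n$ and the costs out of both the ratio and the exponent.

\subsubsection*{Contribution 2: The ratio is optimal, and mixtures are harder than explicit distributions.}

The hardness that \pb{} inherits from \textsc{Min Sum Set Cover} is a factor of $4-\e$~\cite{FLT}. We prove $\Omega(\log m)$ for mixtures, even against quasi-polynomial time.

The main result of \cite{CGMT} is that explicit distributions are essentially as easy as \textsc{Uniform Decision Tree}. In particular they admit a constant approximation in time $n^{\tilde O(m^\alpha)}$ for every $\alpha>0$. We show that this fails for mixtures. The reason is that a mixture can fill irrelevant boxes with independent noise without using more components, so a box can carry a signal without revealing that it does.

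\subsubsection*{Contribution 3: The running time is optimal.}

Our algorithm uses its samples only to estimate averages. For all algorithms of this kind there is an abrupt transition. Complexity $n^{O(\log m)}$ gives ratio $O(\log m)$, while complexity $n^{o(\log m)}$ forces ratio $m^{1-o(1)}$.

\subsection{Related work}

See \cite{BC} for a survey of \pb{}. Against the best fixed order, the constant of \cite{CGTTZ} was improved in \cite{GT}, and the optimal factor $4$ was obtained in \cite{BHZ}. The subexponential algorithm of \cite{CGMT} builds on \cite{LLM}. Greedy rules for identifying a hypothesis from noisy tests are analyzed in \cite{CHKK,JNNR,GJL}. These works assume a known model, and their guarantees depend on the noise.

Feldman, O'Donnell and Servedio~\cite{FOS} learn mixtures of binary product distributions in time $n^{O(m^3)}$, and Chen and Moitra~\cite{CM} do so in time $n^{O(m^2)}$. We need a faster learner with a special form of output, so we build one in Section~\ref{sec:learn}. It combines low-degree approximation~\cite{LMN} with positive semidefinite density models~\cite{MBR,PSD}. The idea of alternating between a low-degree fit and a refreshed list of rough centers is due to Gatmiry, Kelner and Lee~\cite{GKL}, who used it for Gaussians and expected an analogue for product distributions.

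Our two-copy relaxation is modeled on the symmetric extensions of \cite{DPS}. Main Lemma~\ref{lem:adapt} resembles the decision tree inequality of \cite{OSSS}. The hardness proof uses smooth projection games, introduced by Khot~\cite{Kho}, which we obtain from the standard manifold-versus-point construction (see \cite{DH}). The statistical query bound adapts the argument for parities~\cite{Kea,BFJ}.

\section{Preliminaries}

\subsubsection*{Pandora's Box}
Box $i\in[n]$ has a known cost $c_i>0$ and a value $x_i$ from a known set $V_i\subset\mathbb R_{\ge0}$ of size at most $b$. The vector $x\in V=\prod_iV_i$ is drawn from a distribution $\D$. We scale costs and values so that $\min_ic_i=1$, and write $\kappa=\sum_ic_i$. We assume $n,m,b\ge2$.

\paragraph{Output.} A policy is a decision tree, defined on all of $V$. Each internal node opens a new box and branches on its value. We identify a node with its \emph{history}, the event that the opened boxes have the observed values.

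\paragraph{Objective.} The cost of a policy on $x$ is its total opening cost plus the smallest value it sees. Fix an optimal policy $\pi^*$ for $\D$, with expected cost $\opt\ge1$. Let $\cE_T\subseteq V$ be the event that $\pi^*$ costs more than $T$. The powers of two below a number $z>0$ sum to at most $2z$, so
\begin{equation}\label{eq:tail}
\sum_{k\ge0}2^k\,\D(\cE_{2^k/t})\le 2t\cdot\opt\qquad\text{for all }t\ge1.
\end{equation}

\subsection{Modeling Correlation and Access}

\paragraph{Mixtures.} We assume $\D=\sum_{s=1}^mw_s\D_s$, where each $\D_s$ is a product distribution. Following \cite{CGMT}, the mixture is \emph{$\e$-separated} if, for every box, any two of its $m$ marginals are either equal or at total variation distance at least $\e$. Separation appears only in our lower bounds.

\paragraph{Samples and statistical queries.} The algorithm knows $m$ and receives independent samples from $\D$. Its policy is evaluated on a fresh draw. A \emph{statistical query} of tolerance $\zeta$ specifies a function $f:V\to[-1,1]$ and receives an arbitrary number within $\zeta$ of $\E_\D f$. Running times count operations on real numbers, including square roots and eigendecompositions.

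\paragraph{Notation.} For distributions $P,Q$ let
\[
\BC(P,Q)=\sum_x\sqrt{P(x)Q(x)},\qquad \hel(P,Q)=\big\|\sqrt P-\sqrt Q\big\|_2 .
\]
The coefficient $\BC$ is multiplicative over product distributions, and $\hel^2=2(1-\BC)\le\mathrm{KL}$. Entropy and mutual information are measured in nats.

\section{Roadmap of the Results and Implications}\label{sec:road}

\begin{theorem}[Approximation from samples]\label{thm:alg}
There is a randomized algorithm that, given samples from any mixture of $m$ product distributions, outputs a policy of expected cost $O(\log m)\cdot\opt$. The expectation is over the training and the fresh draw. The number of samples, the training time and the time per decision are $\kappa^{O(1)}(nb)^{O(\log m)}$. The samples are used only to answer statistical queries, whose number and inverse tolerance obey the same bound.
\end{theorem}

Section~\ref{sec:search} shows how to search for a value below a threshold in a pseudo-mixture. Section~\ref{sec:learn} shows how to learn a pseudo-mixture. Section~\ref{sec:phases} combines the two. The next two theorems are proved in Section~\ref{sec:lower}. Running times there include the time to execute the policy.

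\begin{theorem}[The ratio is optimal]\label{thm:hard}
There are absolute constants $c,\alpha>0$ such that the following hold even when the mixture is known and $\frac34$-separated.
\begin{enumerate}
\item[(a)] Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time algorithm has ratio $c\log m$, even for $b=4$. For unit costs, none has ratio $c\log m/\log\log m$.
\item[(b)] Under the randomized Exponential Time Hypothesis, no algorithm running in time $n^{O(m^\alpha)}$ has a constant ratio, even for unit costs.
\end{enumerate}
\end{theorem}

Part (b) separates mixtures from explicit distributions. It also shows that the constant approximation of \cite{CGMT} for separated mixtures must have a polynomial in $m$ in its exponent.

\begin{theorem}[The exponent is optimal]\label{thm:sq}
For every $\gamma\in(0,1)$ there is $\beta>0$ such that the following holds for all large $m$ and all $n\ge m^2$. Any algorithm that makes at most $n^{\beta\log_2m}$ statistical queries of tolerance at least $n^{-\beta\log_2m}$ has ratio at least $m^{1-\gamma}$ on some mixture of $m$ product distributions with unit costs and $b=2$.
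\end{theorem}

We note two limits of these results. For unit costs a factor $\log\log m$ remains between Theorems~\ref{thm:alg} and~\ref{thm:hard}. Theorem~\ref{thm:sq} is unconditional, but it applies only to statistical query algorithms.

\section{Searching in a Pseudo-Mixture}\label{sec:search}

Suppose we could draw every box twice from the same component. The two draws of any one box would then be interchangeable. Our relaxation keeps this symmetry, and asks that each of its pieces have low degree around some product distribution.

Let $\cH_i$ be the space of real symmetric matrices indexed by $V_i$, with the entrywise inner product. A vector in $\cH=\bigotimes_i\cH_i$ is a function $\Psi(x,y)$ on $V\times V$ that is unchanged when $x_i$ and $y_i$ are exchanged for any single $i$. For a distribution $\nu$ on $V_i$ define the unit vector $[\nu](a,a')=\sqrt{\nu(a)\nu(a')}$. Then $\langle[\nu],[\nu']\rangle=\BC(\nu,\nu')^2$. Let $\Pi_{i,\nu}$ project the $i$-th factor orthogonally onto $[\nu]$.

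Given a product distribution $Q$, extend each $[Q_i]$ to an orthonormal basis of $\cH_i$. Tensor products of these vectors form an orthonormal basis of $\cH$. The \emph{degree} of a basis vector is the number of factors in which it differs from $[Q]=\bigotimes_i[Q_i]$. Let $\cH_d(Q)$ be the span of the basis vectors of degree at most $d$. Its dimension is at most $(nb^2+1)^d$.

\begin{definition}[Pseudo-mixture]
An \emph{$(L,d)$-pseudo-mixture} $\rho$ consists of product distributions $Q^1,\dots,Q^L$, called \emph{centers}, and finitely many vectors $\Psi_{\ell j}\in\cH_d(Q^\ell)$ with $\sum_{\ell,j}\|\Psi_{\ell j}\|^2=1$. It defines a joint distribution of a label $\ell$ and a value vector $x$ by
\[
P_\rho(\ell,x)=\sum_j\sum_{y\in V}\Psi_{\ell j}(x,y)^2 .
\]
We also write $P_\rho$ for the distribution of $x$.
\end{definition}

Ordinary mixtures are the case $d=0$. We store $\rho$ as the block-diagonal matrix with blocks $\sum_j\Psi_{\ell j}\Psi_{\ell j}^\top$. For fixed centers, these matrices are exactly the positive semidefinite block-diagonal matrices of trace one, so they form a convex set. We write $\Psi$ for the unit vector obtained by stacking all the $\Psi_{\ell j}$.

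\paragraph{Conditioning.} If $x',y'$ are assignments to a set $J$ of boxes, the \emph{slice} $\Psi^{x',y'}$ is obtained by fixing $x_J=x'$ and $y_J=y'$. A slice is still symmetric in every other box and still has degree at most $d$. To condition on a history $x_J=x'$ of positive probability, replace each $\Psi_{\ell j}$ by its slices $\Psi_{\ell j}^{x',y'}$ over all $y'$, and normalize. The result is an $(L,d)$-pseudo-mixture on the unopened boxes, and it defines the correct conditional distribution.

\paragraph{The index of a box.} Let $\mu_i$ be the marginal of $x_i$ under $P_\rho$. For a threshold $T$, define
\[
p_i=\Pr\nolimits_{\mu_i}[x_i\le T],\qquad g_i=\|(I-\Pi_{i,\mu_i})\Psi\|^2 .
\]
The first is the chance of immediate success. The second measures how far box $i$ is from being independent of everything else. During a run, both refer to $\rho$ conditioned on the current history. They are obtained from quadratic forms of tensor products of single-box operators, so they can be computed in time polynomial in $n$, $b$ and the size of the stored matrix.

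The next lemma says that the supply of information is bounded. Its proof is in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:pot}
If any policy is run on an $(L,d)$-pseudo-mixture, then the expected sum of the values $g_i$, each taken at the moment box $i$ is opened, is at most $11(d+\ln L)$.
\end{lemma}

\subsection{Main Tool}

We now show that if the $g_i$ are small \emph{at the start}, then a cheap policy cannot distinguish $P_\rho$ from the product of its marginals.

\begin{mainLemma}\label{lem:adapt}
Let $\rho$ be a pseudo-mixture, let $\mu=\bigotimes_i\mu_i$, and let the $g_i$ be computed for $\rho$ itself. For every decision tree $\pi$,
\[
\sum_{u\text{ leaf of }\pi}\sqrt{P_\rho(u)\,\mu(u)}\ \ge\ 1-\Big(2\,\E_{x\sim\mu}\sum_{i\text{ opened by }\pi\text{ on }x}g_i\Big)^{1/2}.
\]
\end{mainLemma}

\begin{proof}
Let $u$ be a node at which the boxes in $J$ have shown the values $x_u$. With $x',y$ ranging over assignments to $J$, define
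\[
A_u=\sum_y\sqrt{\mu(y)}\,\Psi^{x_u,y},\qquad
B_u=\sqrt{\mu(u)}\sum_{x',y}\sqrt{\mu(x')\mu(y)}\,\Psi^{x',y}.
\]
By Cauchy--Schwarz, $\|A_u\|^2\le P_\rho(u)$ and $\|B_u\|^2\le\mu(u)$. It therefore suffices to bound the sum of $\langle A_u,B_u\rangle$ over the leaves from below. At the root both vectors equal $\Psi$, and their inner product is $1$.

\paragraph{One step.} Suppose $u$ opens box $i$. Put $r=\sqrt{\mu_i}$ and $\Pi_u=\Pi_{i,\mu_i}$. View $A_u$ and $B_u$ as symmetric matrices indexed by $V_i$ whose entries are vectors. The child $ua$ reached on value $a$ has $A_{ua}=(A_ur)_a$ and $B_{ua}=r_a\cdot r^\top B_ur$. Hence
\[
\sum_a\langle A_{ua},B_{ua}\rangle=\langle r^\top A_ur,\ r^\top B_ur\rangle=\langle\Pi_uA_u,\Pi_uB_u\rangle .
\]
Summing over the tree gives
\begin{equation}\label{eq:tele}
1-\sum_{u\text{ leaf}}\langle A_u,B_u\rangle=\sum_{u\text{ internal}}\big\langle(I-\Pi_u)A_u,\ (I-\Pi_u)B_u\big\rangle .
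\end{equation}

\paragraph{Using the symmetry.} Write $A_u$ in an orthonormal basis whose first vector is $r$. Then $\|(I-\Pi_u)A_u\|^2$ is the squared norm of the entries other than the top left one. Each such entry lies outside the first column or outside the first row. Since $A_u$ is symmetric, these two sets of entries have the same squared norm, namely $\|A_u\|^2-\|A_ur\|^2$. Thus
\[
\|(I-\Pi_u)A_u\|^2\le2\Big(\|A_u\|^2-\sum_a\|A_{ua}\|^2\Big).
\]
The right side telescopes, and its sum over all internal nodes is at most $2$.

\paragraph{Bounding the loss.} The vector $B_u$ is $\sqrt{\mu(u)}$ times the contraction of $\Psi$ with a unit vector in the factors $J$. This contraction commutes with $\Pi_u$ and does not increase norms. So $\|(I-\Pi_u)B_u\|^2\le\mu(u)g_i$, and the sum of these bounds is the expectation in the statement. Applying Cauchy--Schwarz to \eqref{eq:tele} completes the proof.
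\end{proof}

\subsection{A Greedy Policy for One Threshold}

Let $\Lambda=100\,(1+11(d+\ln L))$.

\medskip
\begin{algorithm}[H]
\KwIn{An $(L,d)$-pseudo-mixture $\rho$, a threshold $T$, and the history so far.}
\While{the history has positive probability under $P_\rho$}{
Let $i$ be the unopened box that maximizes $(p_i+g_i)/c_i$\\
If there is none, or if $p_i+g_i<c_i/(100T)$, fail \tcp*{stuck}
If opening $i$ would take the cost of this call above $10\Lambda T$, fail\\
Open box $i$, and succeed if $x_i\le T$
}
Fail
\caption{$\textsc{Greedy}(\rho,T)$}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Let $u$ be a history with $P_\rho(u)>0$ that contains no value at most $T$. Under $P_\rho(\cdot\mid u)$, $\textsc{Greedy}(\rho,T)$ fails with probability at most $\frac1{10}+2P_\rho(\cE_T\mid u)$.
\end{lemma}

\begin{proof}
First ignore the spending limit. Every box opened has $c_i\le100T(p_i+g_i)$. The expected sum of the $p_i$ is the probability of success, which is at most $1$. By Lemma~\ref{lem:pot} the expected cost is at most $\Lambda T$. So the limit causes a failure with probability at most $1/10$.

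Now let $u'$ be a history at which the policy is stuck. Consider the tree on the unopened boxes that simulates $\pi^*$, reads known values from $u'$, and halts before $\pi^*$ spends more than $T$. Let $S$ be the event that this tree sees a value at most $T$. On each of its paths $\sum(p_i+g_i)\le1/100$, where the indices are those at $u'$. In particular $\mu(S)\le1/100$. Apply Main Lemma~\ref{lem:adapt} to $\rho$ conditioned on $u'$, and use Cauchy--Schwarz separately on the leaves inside and outside $S$. This gives
\[
1-\sqrt{2/100}\ \le\ \tfrac1{10}+\sqrt{1-P_\rho(S\mid u')},
\]
so $P_\rho(S\mid u')\le1/2$.

Outside $\cE_T$, the policy $\pi^*$ finds a value at most $T$ while spending at most $T$. That value is not in $u'$, so $S$ occurs. Hence $P_\rho(\cE_T\mid u')\ge1/2$. The stuck histories are disjoint, so their total probability is at most $2P_\rho(\cE_T\mid u)$.
\end{proof}

\section{Learning a Pseudo-Mixture}\label{sec:learn}

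\begin{lemma}\label{lem:learn}
Let $P$ be a mixture of at most $m$ product distributions on $V$, and let $\e\in(0,1)$. Using statistical queries to $P$, a randomized algorithm finds an $(L,d)$-pseudo-mixture $\rho$ with $d+\ln L=O(\log(m/\e))$ and $\E\,\TV(P,P_\rho)\le\e$. Its running time and inverse tolerance are $(nb)^{O(\log(m/\e))}$.
\end{lemma}

We add the boxes one at a time, keeping a rough center for every heavy component. For product distributions $P^*$ and $Q$ we measure roughness by
\[
\Delta(P^*,Q)=\sum_i\big(1-\BC(P^*_i,Q_i)^4\big)\ \le\ 4\ln\frac1{\BC(P^*,Q)} .
\]
Two lemmas, proved in Appendix~\ref{app:learn}, turn rough centers into a good fit. The second is an approximate form of the optimality condition for maximum likelihood over a convex class~\cite{Lin}.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\tau\in(0,1)$ and $d\ge2\Delta(P^*,Q)+\log_2(1/\tau)$. Then some $(1,d)$-pseudo-mixture with center $Q$ has a distribution $\tilde P$ with $\BC(P^*,\tilde P)\ge1-\tau$.
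\end{lemma}

\begin{lemma}[Fitting]\label{lem:fit}
Fix $L$ centers, a degree $d$, and $\tau\in(0,1]$. Using statistical queries to any distribution $P$, one can find a pseudo-mixture with distribution $\hat P$ such that every $\rho$ with these centers and this degree satisfies
\[
\sum_xP(x)\,\frac{P_\rho(x)}{\hat P(x)}\le1+\tau .
\]
Moreover $\hat P(x)=0$ implies $P_\rho(x)=0$, and such terms are omitted from the sum. The running time and inverse tolerance are $\poly(L,(nb)^{d+1},1/\tau)$.
\end{lemma}

Conversely, a good fit gives new centers, whose roughness does not depend on that of the old ones. For $x$ with $\hat P(x)>0$, let $Q^x$ be the product distribution with marginals $Q^x_i=\hat P(\,\cdot\mid x_1,\dots,x_{i-1})$.

\begin{lemma}[Recentering]\label{lem:center}
Suppose $P\ge\omega P^*$ pointwise, where $P^*$ is a product distribution and $\omega>0$. Suppose $\hat P$ is given by Lemma~\ref{lem:fit}, and the class fitted contains a distribution $\tilde P$ with $\BC(P^*,\tilde P)\ge31/32$. If $x\sim\hat P$, then $\BC(P^*,Q^x)\ge\sqrt\omega/64$ with probability at least $\omega/128$.
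\end{lemma}

\begin{proof}
We first consider three conditions on a point $x$ drawn from $P^*$.

\emph{(i) $\tilde P(x)\ge P^*(x)/4$.} Where this fails, $(\sqrt{P^*(x)}-\sqrt{\tilde P(x)})^2\ge P^*(x)/4$. So it fails with probability at most $4\,\hel(P^*,\tilde P)^2\le1/4$.

\emph{(ii) $\hat P(x)\ge\omega\tilde P(x)/16$.} Lemma~\ref{lem:fit} gives $\E_{P^*}[\tilde P/\hat P]\le2/\omega$. So this fails with probability at most $1/8$.

\emph{(iii) If $\hat P(x)>0$, then $\sqrt{\hat P(x)/P^*(x)}\le8\,\BC(P^*,Q^x)$.} Whenever $P^*(x)\hat P(x)>0$,
\[
\frac{\sqrt{P^*(x)\hat P(x)}}{\BC(P^*,Q^x)}=\prod_i\frac{\sqrt{P^*_i(x_i)\,Q_i^x(x_i)}}{\BC(P^*_i,Q^x_i)} .
\]
For fixed $x_1,\dots,x_{i-1}$, the $i$-th factor sums to $1$ over $x_i$. So the left side sums to at most $1$ over $x$. By Markov's inequality, (iii) fails with probability at most $1/8$.

The points that satisfy all three conditions have $P^*$-probability at least $1/2$. They satisfy $\hat P(x)\ge\omega P^*(x)/64$. Hence they have $\hat P$-probability at least $\omega/128$, and (iii) gives $\BC(P^*,Q^x)\ge\sqrt\omega/64$.
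\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Set
\[
\tau=\e^2/32,\qquad\omega=\tau/m,\qquad r=4\ln(64/\sqrt\omega),\qquad d=\lceil2(r+1)+\log_2(1/\tau)\rceil .
\]
Call a component \emph{heavy} if its weight is at least $\omega$.

\paragraph{Finding the centers.} Start with a list containing the product distribution on no boxes. Stage $i=1,\dots,n$ has three steps.
\begin{enumerate}
\item Extend each center in the list by the uniform distribution on $V_i$.
\item Apply Lemma~\ref{lem:fit} to the marginal of $P$ on the first $i$ boxes, obtaining $\hat P$.
\item Draw $L_i$ independent points $x\sim\hat P$, and replace the list by the distributions $Q^x$.
\end{enumerate}
We take $L_i=\lceil(128/\omega)\ln(mn/\tau)\rceil$ for $i<n$, and $L=L_n=\lceil(128/\omega)\ln(m/\tau)\rceil$.

The invariant is that each heavy component, restricted to the first $i$ boxes, has a center with $\Delta\le r$. Step 1 increases $\Delta$ by at most $1$. By Lemmas~\ref{lem:trunc} and~\ref{lem:center}, Step 3 restores the invariant for a given component except with probability $e^{-\omega L_i/128}$. By a union bound the invariant holds at the end except with probability $2\tau$. We output the result $\hat P$ of one more application of Lemma~\ref{lem:fit}, using the final list.

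\paragraph{Bounding the error.} Assume the invariant holds. Replace every heavy component by its truncation, and give the remaining weight to an arbitrary member of the class. The resulting distribution $P'$ belongs to the class. By Cauchy--Schwarz, $\BC(P,P')\ge(1-\tau)^2\ge1-2\tau$. Let $G=\sqrt{PP'}$. Two more uses of Cauchy--Schwarz give
\begin{align*}
\|G-\hat P\|_1^2&\le\sum_x\frac{(G-\hat P)^2}{\hat P}=\sum_x\frac{PP'}{\hat P}-2\,\BC(P,P')+1\le5\tau,\\
\|G-P\|_1&\le\hel(P,P')\le2\sqrt\tau .
\end{align*}
Therefore $\E\,\TV(P,\hat P)\le2.2\sqrt\tau+2\tau\le\e$. The resource bounds follow from Lemma~\ref{lem:fit}.
\end{proof}

\section{From Thresholds to \pb{}}\label{sec:phases}

As in \cite{CGMT}, we search in phases with increasing thresholds. Late phases are reached rarely but cost a great deal, so a single model of accuracy $1/m$ is not enough. We would like to learn a new model conditioned on reaching each phase. However, conditioning on the failure of an adaptive policy can destroy the mixture structure.

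We condition instead on the failure of a \emph{fixed} set of boxes, which preserves the structure. Fixed sets lose a factor $O(m)$, and a learning error of $1/m$ cancels this loss. Throughout this section $k$ ranges over $0,\dots,k_{\max}=\lceil\log_2\kappa\rceil$, so $\sum_k2^k\le4\kappa$. The following lemma is proved in Appendix~\ref{app:screen}.

\begin{lemma}[Screening]\label{lem:screen}
With $\poly(\kappa)$ time and statistical queries of tolerance $1/(4\kappa^2)$, one can find sets of boxes $S_k$ of cost at most $4\cdot2^k$ such that the events
\[
F_k=\{x:\ x_i>2^k\text{ for all }i\in S_0\cup\dots\cup S_k\}
\]
satisfy $\sum_k2^k\,\D(F_k)=O(m)\cdot\opt$.
\end{lemma}

\begin{algorithm}[H]
\textbf{Training:} compute the sets $S_k$ of Lemma~\ref{lem:screen}\\
\For{$k\leftarrow0$ \KwTo $k_{\max}$}{
Estimate $\D(F_k)$ within $1/\kappa$\\
If the estimate is at least $2/\kappa$, learn $\rho_k$ from $\D(\cdot\mid F_k)$ by Lemma~\ref{lem:learn} with $\e=1/m$
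}
\textbf{Policy:}\\
\For{$k\leftarrow0$ \KwTo $k_{\max}$}{
Open the unopened boxes of $S_k$, and stop if any value seen so far is at most $2^k$\\
If $\rho_k$ is defined, run $\textsc{Greedy}(\rho_k,2^k)$ from the full history, and stop if it succeeds
}
Open all remaining boxes and stop
\caption{\pb{} from samples}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume for now that all queries are answered within their tolerance, and fix the sets $S_k$. The event $F_k$ restricts each coordinate separately, so $\D(\cdot\mid F_k)$ is a mixture of at most $m$ product distributions. When $\rho_k$ is defined we have $\D(F_k)\ge1/\kappa$. A query of tolerance $\zeta$ to the conditional distribution is then answered by the ratio of two queries of tolerance $\zeta/(4\kappa)$ to $\D$. This gives the stated resource bounds, and $\Lambda=O(\log m)$.

\paragraph{The probability of passing a phase.} Let $G_k\subseteq V$ be the event that the policy has not stopped by the end of phase $k$, with $G_{-1}=V$. Note that $G_k\subseteq F_k\cap G_{k-1}$. Let $f_k$ be the expectation of $\D(G_k)$ over the training.

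If $\rho_k$ is undefined, then $f_k\le\D(F_k)\le3/\kappa$. Otherwise, sum Lemma~\ref{lem:greedy} over the histories at which the $k$-th call begins:
\[
P_{\rho_k}(G_k)\le\tfrac1{10}P_{\rho_k}(G_{k-1})+2P_{\rho_k}(\cE_{2^k}).
\]
Replacing $P_{\rho_k}$ by $\D(\cdot\mid F_k)$ in all three terms costs at most four times their total variation distance. Multiply by $\D(F_k)$ and take expectations. Covering both cases, we get
\[
f_k\le\tfrac1{10}f_{k-1}+2\,\D(\cE_{2^k})+\tfrac4m\,\D(F_k)+\tfrac3\kappa .
\]
Let $\Sigma=\sum_k2^kf_k$. By \eqref{eq:tail} and Lemma~\ref{lem:screen}, $\Sigma\le\frac1{10}(1+2\Sigma)+O(\opt)$. Hence $\Sigma=O(\opt)$.

\paragraph{Bounding the final cost.} Phase $k$ is reached with probability $f_{k-1}$. It costs at most $(5+10\Lambda)2^k$, including the value selected if the policy stops there. The last line contributes at most $\kappa f_{k_{\max}}+\E\min_ix_i\le\Sigma+\opt$. The expected cost is therefore at most
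\[
(5+10\Lambda)(1+2\Sigma)+\Sigma+\opt=O(\log m)\cdot\opt .
\]

\paragraph{From queries to samples.} Answer each query by an average over fresh samples. By Hoeffding's inequality, the stated number of samples makes all answers accurate except with probability $1/\kappa$. If inaccurate answers make some step undefined, output the policy that opens every box. Whatever the answers, the policy costs at most $3\kappa+\min_ix_i$ on $x$. So inaccurate answers add only $O(\opt)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Hardness of Approximation}

We reduce from the problem of buying few items so as to create many collisions.

\begin{definition}[Collision system]
A \emph{$(W,D,R)$-collision system} has a set $I$ of items, a finite alphabet $\F$, and a collection $E$ of $WD$ edges. Each edge $e$ has a set $I_e\subseteq I$ and a map $\phi_e:I_e\to\F$. Each item lies in at most $2D$ of the sets $I_e$. A set $S\subseteq I$ \emph{collides} on $e$ if $\phi_e$ is not injective on $S\cap I_e$. The system is
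\begin{itemize}
\item \emph{complete} if some set $S^*$ of $2W$ items meets every $I_e$ in exactly two items and collides on every edge;
\item \emph{sound} if every set of at most $RW$ items collides on at most a $4/R$ fraction of the edges.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:coll}
There is an absolute constant $C$ with the following property. Let $N$ be large, and let $R$ be either $\lceil\log^2N\rceil$ or a constant that is at least $100$. A randomized reduction running in time $2^{\polylog N}$ maps a 3SAT formula of size $N$, with probability at least $0.9$, to a $(W,D,R)$-collision system that is complete if the formula is satisfiable and sound otherwise. The parameters satisfy $R\le D\le\polylog N$, $|\F|\le\polylog N$ and $N\le W\le N^{O(\log\log N)}$. For constant $R$ they satisfy $W\le N^C$.
\end{lemma}

The proof is in Appendix~\ref{app:coll}. We now place a copy of the system at every internal node of a tree. Buying $S^*$ at a node lets a policy discard a large fraction of its children. A policy that buys no collision sees only noise.

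\paragraph{Construction of the instance.} Choose a depth $h\le R/100$, a power of two $q$ with $4\le q\le W/2$, and a number $B$ with $R\le B\le(q/2)^h$. The nodes at depth $j$ are the sequences in $E^j$. There are two kinds of boxes.
\begin{itemize}
\item For every node $\nu$ at depth $j<h$ and every item $i$, the \emph{hint box} $(\nu,i)$ has cost $W^{-1}|E|^{-j}$. Its value is $R$ plus a \emph{symbol} in $[q]$.
\item Every leaf has a \emph{prize box} of cost $B|E|^{-h}$, with value $0$ or $R$.
\end{itemize}

By \cite{AGHP}, for all $t$ and $\epsilon$ one can efficiently construct a multiset of $O((t/\epsilon)^2)$ strings in $\{0,1\}^t$ on which every non-empty parity has bias at most $\epsilon$. By Fourier inversion, any pattern on any set of bits then has probability within $\epsilon$ of uniform. Taking $\epsilon=q^{-R}/2$ gives a multiset $\mathcal Z$ of functions $z:\{0,\dots,h-1\}\times\F\to[q]$, of size $O((h|\F|\log q)^2q^{2R})$, such that
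\begin{equation}\label{eq:bias}
\text{any }k\le R\text{ distinct entries of a random }z\in\mathcal Z\text{ take any given values with probability}\ge q^{-k}/2 .
\end{equation}

The mixture is uniform over pairs consisting of a leaf $\lambda=(e_1,\dots,e_h)$ and a function $z\in\mathcal Z$. In such a component, only the prize box of $\lambda$ has value $0$. A hint box $(\nu,i)$ is \emph{active} if $\nu=(e_1,\dots,e_j)$ and $i\in I_{e_{j+1}}$ for some $j<h$. Its symbol is then $z(j,\phi_{e_{j+1}}(i))$. All other symbols are uniform and independent. Every marginal is a point mass or uniform on $q$ values, so the mixture is $\frac34$-separated. It has $m=|E|^h|\mathcal Z|$ components.

\begin{mainLemma}\label{lem:gap}
If the system is complete, then $\opt\le5$. If it is sound, then $\opt\ge R/250$. (Costs are not rescaled in this statement.)
\end{mainLemma}

\begin{proof}
\textbf{Completeness.} Start at the root. On visiting an internal node, open its copy of $S^*$, and visit each child $e$ for which the two items of $S^*\cap I_e$ show the same symbol. On visiting a leaf, open its prize box. This policy always reaches $\lambda$.

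Fix a component and an internal node. If both items of a child are active, then they are the two items of the child that leads to $\lambda$. This holds for at most a fraction $2D/|E|\le1/q$ of the children. Every other child passes with probability $1/q$. Symbols at different nodes are independent given the component, so the expected fraction of nodes visited at depth $j$ is at most $(2/q)^j$. The expected cost is at most
\[
\sum_{j<h}2(2/q)^j+B(2/q)^h\le5 .
\]

\textbf{Soundness.} Fix a policy, and halt it just before it would spend more than $R/100$. In the \emph{null run}, all symbols are uniform and independent, and all prize boxes have value $R$. Fix a transcript of this run, and let $S_\nu$ be the set of items opened at node $\nu$. Now choose $\lambda$ uniformly, with ancestors $\nu_0,\dots,\nu_{h-1}$. The amount spent on hint boxes equals $\E_\lambda\sum_j|S_{\nu_j}|/W$. We bound four bad events.
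\begin{enumerate}
\item The prize box of $\lambda$ is opened. This has probability at most $R/(100B)\le0.01$.
\item More than $R$ active boxes are opened. An item lies in at most a $2/W$ fraction of the edges, so the expected number is at most $2R/100$. The probability is at most $0.02$.
\item Some $S_{\nu_j}$ has more than $RW$ items. This has probability at most $0.01$.
\item Some $S_{\nu_j}$ with at most $RW$ items collides on $e_{j+1}$. Given $\nu_j$, the edge $e_{j+1}$ is uniform. So the probability is at most $4h/R\le0.04$.
\end{enumerate}

Call a pair of a leaf and a null transcript \emph{good} if none of these events occurs. In a good pair, the active boxes read at most $R$ entries of $z$, all distinct. By \eqref{eq:bias}, the real probability of the transcript given $\lambda$ is at least half its null probability. Hence the real run produces a good pair with probability at least $0.46$. In that case the policy either stops with a value of at least $R$, or goes on to spend more than $R/100$.
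\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We apply Lemma~\ref{lem:coll} and Main Lemma~\ref{lem:gap} with three choices of parameters. In each case the instance has size $2^{\polylog N}$ and all costs are at most $2^{\polylog N}$. So the expected cost of an algorithm can be estimated within $\pm1$ from $2^{\polylog N}$ independent runs. For large $R$, an algorithm with ratio at most $R/2500$ therefore decides 3SAT with bounded error.

\emph{General costs.} Take $R=B=\lceil\log^2N\rceil$, $q=4$ and $h=\lceil\log_2R\rceil$. Then $h\log|E|=O(\log N(\log\log N)^2)$ and $\log|\mathcal Z|=O(R)$. So $R=\Omega(\log m)$, which proves the first claim of (a).

\emph{Unit costs.} Take $h=1$, $B=D$ and $q\in[2D,4D)$. Every box then costs $1/W$, and rescaling gives unit costs. Moreover $\log m=\log W+O(R\log\log N)$. For $R=\lceil\log^2N\rceil$ we get $R=\Omega(\log m/\log\log m)$, which completes (a).

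\emph{Constant ratio.} Use the unit-cost instance with an arbitrarily large constant $R$. For large $N$ we have $m\le N^{C+1}$, where $C$ does not depend on $R$. With $\alpha=1/(2C+2)$, time $n^{O(m^\alpha)}$ is $2^{\sqrt N\polylog N}=2^{o(N)}$. This proves (b).
\end{proof}

\subsection{The Statistical Query Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $k=\lfloor\log_2m\rfloor-1$, $r=\lceil(1-\gamma/2)k\rceil$ and $M=2^r$. By the Gilbert--Varshamov bound, for some $\delta=\delta(\gamma)>0$ there is a matrix $A\in\F_2^{r\times k}$ such that $a^\top A$ has weight at least $\delta k$ for all $a\ne0$.

\paragraph{Construction of the instance.} There are $M$ prize boxes, indexed by $\F_2^r$. The one at a location $y$ has value $0$, and the others have value $M$. There are $k$ groups of $\lceil\sqrt n\rceil$ hint boxes, each holding $M$ plus an independent uniform bit. Any remaining boxes have value $M$.

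A secret $\sigma$ selects one hint box from each group. Let $z_\sigma\in\F_2^k$ be the selected bits. Under $\D_\sigma$, the location is $Az_\sigma$ with probability $1-1/M$, and is otherwise uniform and independent. This is a mixture of $2^k+M\le m$ product distributions. Opening the selected hints, then the indicated prize box, and then if necessary all prize boxes, shows that $\opt\le k+2$.

\paragraph{Queries do not reveal the secret.} Under the null distribution $\D_0$, the location is always uniform and independent. The likelihood ratio is
\[
\frac{\D_\sigma}{\D_0}=1+\Big(1-\frac1M\Big)\sum_{a\ne0}\chi_{a,\sigma},\qquad\chi_{a,\sigma}=(-1)^{a^\top y+a^\top Az_\sigma}.
\]
For fixed $a\neq0$ and uniform $\sigma$, the character $\chi_{a,\sigma}$ equals any given character with probability at most $n^{-\delta k/2}$. By Parseval's identity, every query $f$ has $\E_\sigma(\E_{\D_0}f\chi_{a,\sigma})^2\le n^{-\delta k/2}$. Therefore
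\[
\Pr\nolimits_\sigma\big[\,|\E_{\D_\sigma}f-\E_{\D_0}f|>\zeta\,\big]\le Mn^{-\delta k/4}/\zeta .
\]

Take $\beta=\delta/10$ and $\zeta=n^{-\beta\log_2m}$, and let the oracle answer $\E_{\D_0}f$ whenever this is allowed. Fix the algorithm's coins and consider its run on these null answers. To its queries add the indicator that its output policy costs less than $M/4$. Under $\D_0$ this indicator has mean at most $1/4$.

By a union bound, for at least half of the secrets all these null means are within $\zeta$ of the true ones. For such a secret the algorithm outputs the same policy, which costs at least $M/4$ with probability at least $1/2$. So for some $\sigma$ the ratio is at least $M/(16(k+2))\ge m^{1-\gamma}$.
\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:search}}\label{app:search}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $e_i=\sum_{\ell,j}\|(I-\Pi_{i,Q_i^\ell})\Psi_{\ell j}\|^2$. The operator $\sum_i(I-\Pi_{i,Q^\ell_i})$ multiplies each basis vector by its degree, so $\sum_ie_i\le d$. Hence the potential
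\[
\Phi=H(\ell)+\sum_{i\text{ unopened}}e_i
\]
lies in $[0,d+\ln L]$ at every history. Slicing in box $i$ commutes with the projections in other boxes. So opening box $i$ preserves every other $e_k$ in expectation, and it decreases $\Phi$ in expectation by $e_i+I(\ell;x_i)$. It remains to prove
\begin{equation}\label{eq:g}
g_i\le11\big(e_i+I(\ell;x_i)\big).
\end{equation}

Fix a label $\ell$ of positive probability. Let $\psi$ be the stack of its vectors, normalized to unit length. Let $\nu$ be the law of $x_i$ given $\ell$, and put $Q=Q_i^\ell$ and $e=\|(I-\Pi_{i,Q})\psi\|^2$. The triangle inequality and Cauchy--Schwarz give
\[
\sqrt{1-e}=\Big\|\sum_{a,a'}\sqrt{Q(a)Q(a')}\,\psi^{a,a'}\Big\|\le\sum_a\sqrt{Q(a)\nu(a)} .
\]
Hence $\hel(\nu,Q)^2\le2e$. The operator $(I-\Pi_{i,\mu_i})\Pi_{i,Q}$ has norm $\sqrt{1-\BC(\mu_i,Q)^4}\le\sqrt2\,\hel(\mu_i,Q)$. Therefore
\[
\|(I-\Pi_{i,\mu_i})\psi\|\le\sqrt2\,\hel(\mu_i,Q)+\sqrt e\le\sqrt2\,\hel(\mu_i,\nu)+3\sqrt e .
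\]
The square of the right side is at most $11(\mathrm{KL}(\nu\,\|\,\mu_i)+e)$. Averaging over $\ell$ gives \eqref{eq:g}.
\end{proof}

\section{Proofs from Section~\ref{sec:learn}}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Expand $[P^*]$ in the basis associated with $Q$, and choose a basis vector with probability equal to its squared coefficient. Its degree $Z$ is a sum of independent Bernoulli variables with means $1-\BC(P^*_i,Q_i)^4$. Thus
\[
\Pr[Z>d]\le2^{-d}\,\E\,2^Z\le2^{-d}e^{\Delta(P^*,Q)}\le\tau .
\]
Let $\tilde\Psi$ be the normalized projection of $[P^*]$ onto $\cH_d(Q)$, and let $\tilde P$ be its distribution. Cauchy--Schwarz in the variable $y$ gives $\BC(P^*,\tilde P)\ge\langle[P^*],\tilde\Psi\rangle\ge\sqrt{1-\tau}\ge1-\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\mathcal K$ be the convex set of stored matrices. They have order $K\le L(nb^2+1)^d$, and $\mathcal K$ has Frobenius diameter at most $\sqrt2$. For each $x$ there is an efficiently computable positive semidefinite matrix $Y_x$ with $P_\rho(x)=\langle\rho,Y_x\rangle$. We omit the points with $Y_x=0$, at which every $P_\rho$ vanishes.

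Let $\eta=\tau/5$, and start from any $\sigma_1\in\mathcal K$. At step $t$ set
\[
\rho_t=(1-\eta)\sigma_t+\eta I/K,\qquad G_t=\sum_xP(x)\,Y_x/P_{\rho_t}(x).
\]
Since $P_{\rho_t}(x)\ge\eta\operatorname{tr}(Y_x)/K$, each matrix $Y_x/P_{\rho_t}(x)$ has Frobenius norm at most $K/\eta$. So $K^2$ statistical queries give a symmetric estimate $\tilde G_t$ within Frobenius distance $\eta$ of $G_t$. Let $\sigma_{t+1}$ be the Euclidean projection of $\sigma_t+\theta\tilde G_t$ onto $\mathcal K$, where $\theta=\eta^3/(4K^2)$.

Run $J=\lceil8K^2/\eta^4\rceil$ steps. The regret bound for projected gradient ascent~\cite{Zin} gives, for every $\rho\in\mathcal K$,
\[
\frac1J\sum_t\langle\rho-\sigma_t,\tilde G_t\rangle\le\frac{\|\rho-\sigma_1\|^2}{2\theta J}+\frac\theta2\max_t\|\tilde G_t\|^2\le\eta .
\]
Also $\langle\sigma_t,G_t\rangle\le1/(1-\eta)\le1+2\eta$. Adding the estimation error, which is at most $\sqrt2\eta$, we get
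\[
\frac1J\sum_t\sum_xP(x)\frac{P_\rho(x)}{P_{\rho_t}(x)}=\frac1J\sum_t\langle\rho,G_t\rangle\le1+5\eta .
\]
Output the average of the $\rho_t$. The lemma follows from the convexity of $z\mapsto1/z$.
\end{proof}

\section{Proofs from Section~\ref{sec:phases}}\label{app:screen}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Fix $T=2^k$. Say that a tree or a set of boxes \emph{fails} if it sees no value at most $T$.

\paragraph{A good fixed set exists.} Under a product distribution, every tree has a root-to-leaf path whose set of boxes fails no more often than the tree. To see this, keep the root, choose among its values above $T$ the one whose subtree fails least often, and use induction. If there is no such value, any path works.

Apply this in each component to $\pi^*$, halted before it spends more than $T/m$. The union $S^*$ of the resulting sets costs at most $T$. It fails with probability at most $U^*=\D(\cE_{T/m})$.

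\paragraph{Finding one greedily.} Let $F_{-1}=V$ and $U(S)=\D(F_{k-1}\cap\{S\text{ fails}\})$. Start from $S=\emptyset$. Repeatedly add the box with $c_i\le T$ that has the largest estimated decrease in $U$ per unit cost, using tolerance $\zeta=1/(4\kappa^2)$. Stop when the cost reaches $3T$ or no such box remains. The result $S_k$ costs at most $4T$.

If $U(S)>U^*$, a union bound shows that some box of $S^*$ decreases $U$ by at least $(U(S)-U^*)/T$ per unit cost. The chosen box is within $2\zeta$ of this rate. So while $U(S)-U^*-2\zeta T$ is positive, adding box $i$ multiplies it by at most $1-c_i/T$. If no box remains, then $S\supseteq S^*$. Since $T\le2\kappa$, in all cases
\[
\D(F_k)\le U(S_k)\le e^{-3}\,\D(F_{k-1})+\D(\cE_{2^k/m})+1/\kappa .
\]
By \eqref{eq:tail}, the sum $A=\sum_k2^k\D(F_k)$ satisfies $A\le e^{-3}(1+2A)+2m\cdot\opt+4$. The lemma follows.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:coll}

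We use two published results.

\begin{theorem}[\cite{ALMSS,Raz,MRb}]\label{thm:pcp}
For $\e\in(0,1/2)$, a 3SAT formula of size $N$ can be mapped in time $N^{O(\log(1/\e))}$ to a system of two-variable constraints over an alphabet of size $\poly(1/\e)$. The system is satisfiable if the formula is. Otherwise no assignment satisfies more than an $\e$ fraction of its constraints. For constant $\e$, there is also such a reduction that runs in polynomial time and has $N^{1+o(1)}$ constraints and an alphabet of constant size.
\end{theorem}

\begin{theorem}[Low-degree test \cite{RS,MRa}]\label{thm:ldt}
There is an absolute constant $a\ge1$ with the following property. Let $v\ge3$, $d\ge1$ and $\eta\in(0,1/2)$, and let $\F$ be a finite field with $|\F|\ge(vd/\eta)^a$. For every $f:\F^v\to\F$ there is a list $\mathcal L$ of at most $\eta^{-a}$ polynomials of degree at most $d$ such that, for every assignment of bivariate polynomials $g_\gamma$ of degree at most $d$ to the affine maps $\gamma:\F^2\to\F^v$,
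\[
\Pr\nolimits_{\gamma,t}\big[\,g_\gamma(t)=f(\gamma(t))\ \text{ and }\ f(\gamma(t))\ne Q(\gamma(t))\text{ for all }Q\in\mathcal L\,\big]\le\eta .
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:coll}]
Let $\delta=R^{-5}$ and $\eta=\delta/4$. Apply Theorem~\ref{thm:pcp} with $\e=\eta^{a+1}$, using its last sentence when $R$ is constant. Let $M$ be the number of constraints and $\Sigma$ the alphabet. We may assume that $M\ge N$ and that each constraint alone is satisfiable.

\paragraph{A smooth projection game.} Set
\[
K=\lceil\max\{\log_2(2M),|\Sigma|,1/\eta\}\rceil,\qquad v=\max\{3,\lceil\log_K(2M)\rceil\},\qquad d=vK .
\]
Choose a prime field $\F$ of size $K^{O(1)}$ that is large enough for Theorem~\ref{thm:ldt} and satisfies $2d\eta^{-a}/|\F|\le\eta$. Then $K\le\polylog N$ and $|\F|^v\le(MK)^{O(1)}$, where the constants in $O(1)$ are absolute. Identify $\Sigma$ with a subset of $\F$, and the variables with points of $H^v$ for some $H\subseteq\F$ of size $K$.

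The right vertices of the game are the points of $\F^v$, with labels in $\F$. A left vertex consists of a constraint on variables $p_1,p_2$ and three vectors $r_2,r_3,r_4\in\F^v$. It defines the map
\[
\Gamma(t)=p_1+t_1(p_2-p_1)+t_2r_2+t_3r_3+t_4r_4 .
\]
Its labels are the polynomials $g$ on $\F^4$ of degree at most $d$ whose values at $(0,0,0,0)$ and $(1,0,0,0)$ satisfy the constraint. For every $t\in\F^4$ with $t_2\ne0$ it has an edge to $\Gamma(t)$, which projects $g$ to $g(t)$. An edge is satisfied if the left label projects to the right label. The graph is regular on each side and has $(MK)^{O(1)}$ edges.

By the Schwartz--Zippel lemma, two distinct labels of a left vertex have the same projection on at most a fraction $2d/|\F|\le\delta$ of its edges. We refer to this as \emph{smoothness}. If the constraints are satisfiable, then the low-degree extension of a solution satisfies every edge.

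Conversely, suppose a labeling satisfies more than a $\delta$ fraction of the edges. Let $\mathcal L$ be the list for its right labels. For a fixed constraint and fixed $t_1$ and $t_2\ne0$, the map $(t_3,t_4)\mapsto\Gamma(t)$ is a uniform affine map. By Theorem~\ref{thm:ldt}, more than a $3\eta$ fraction of the edges have $g(t)=Q(\Gamma(t))$ for some $Q\in\mathcal L$.

Left vertices whose label differs from every $Q\circ\Gamma$ account for at most $2d|\mathcal L|/|\F|\le\eta$ of this fraction. So more than a $2\eta$ fraction of the left vertices have a label of the form $Q\circ\Gamma$, and then $Q$ satisfies their constraint. Some $Q\in\mathcal L$ therefore satisfies more than an $\e$ fraction of the constraints, and the formula is satisfiable.

\paragraph{Balancing the sides.} Let $W$ be the product of the sizes of the two sides. Replace each vertex by as many copies as there are vertices on the other side. Replace each edge by edges between all pairs of copies of its ends. Each side now has $W$ vertices, and regularity, smoothness and satisfiability are preserved. The value of the game does not increase, as we see by choosing a random copy of each vertex. The bounds on $W$ follow from those on $M$.

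\paragraph{Collisions.} The items are the pairs (vertex, label), so $\log|I|\le\polylog N$. Let $I_e$ consist of the items at the two ends of $e$. Let $\phi_e$ be the projection on left labels and the identity on right labels. A satisfying labeling gives the set $S^*$.

Suppose instead that the value is at most $\delta$, and let $|S|\le RW$. The average of $|S\cap I_e|$ is at most $R$, so it exceeds $R^2$ on at most a $1/R$ fraction of the edges. Consider the other edges. By smoothness, two left labels collide on at most an $R^4\delta$ fraction of all edges. The same bound holds for collisions between a left and a right label. Indeed, giving each vertex a random label from those it has in $S$ satisfies each such edge with probability at least $R^{-4}$. In total, $S$ collides on at most a $3/R$ fraction of the edges.

\paragraph{Sparsifying.} Let $D=\lceil R^3\ln(|I|+1)\rceil$, and let $E$ consist of $WD$ independent uniform edges. Completeness is preserved. By the Chernoff bound, all degrees are at most $2D$ except with probability $2We^{-D/3}$. There are at most $(|I|+1)^{RW}$ sets of at most $RW$ items. By Hoeffding's inequality, the collision fraction of each one rises by more than $1/R$ with probability at most $e^{-2WD/R^2}\le(|I|+1)^{-2RW}$. A union bound completes the proof.
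\end{proof}

\end{document}
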